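# Learning the Constraint Function: Optimal Oracle Inequalities for Bayesian Mixtures of Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture algorithm is specified by a constraint function, which one would like to choose from the data. This amounts to competing with the best of $M$ algorithms, each trained on the whole sample of size $n$. Validation does not address this benchmark, and the existing results for it impose structure on the algorithms. We determine its price for arbitrary algorithms. For noisy binary labels and the squared loss, the minimax regret is of order $\min\{1,\log M/\sqrt n\}$, rather than the familiar $\log M/n$ or $\sqrt{\log M/n}$. It is attained by an explicit Bayesian mixture that calls each algorithm $O(\sqrt n)$ times on average. The lower bound holds already for the choice among $M$ entropic constraints, and without label noise the regret stays bounded away from zero even for $M=2$. A localized version retains the leading constant one at nonparametric rates. In the Gaussian sequence model we find the exact asymptotic price, $\log M/\sqrt{\pi n}$ per coordinate. There, least squares with convex constraints recovers the rate $\log M/n$ at the cost of a factor $1+\varepsilon$, which cannot be removed.

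## 1. Introduction and Motivation

Meir and Zhang (2003) bounded the generalization error of a mixture $f_q=\sum_a q_ah_a$ in terms of a convex constraint function $g(q)$, such as the relative entropy from a prior. The function $g$ must be fixed in advance, and it largely determines how well the algorithm performs. They asked whether it can be learned from the data. They also asked for fast rates, and for finite sample bounds relating optimal Bayesian procedures to arbitrary learning algorithms.

These questions lead to a common problem. Constraint functions $g_1,\dots,g_M$ define algorithms $A_1,\dots,A_M$. An oracle who knew the best one would run it on all $n$ examples. To have learned the constraint function is therefore to have an algorithm $\hat A$ such that

$$R(\hat A)\le\min_{j\le M}R(A_j)+\Delta, \tag{1}$$

where *both* risks refer to samples of size $n$. We ask for the smallest possible $\Delta$.

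The usual approach reserves some examples for validation. It yields (1) with the algorithms on the right trained on fewer than $n$ examples, which can be a much weaker statement. The risk of a Bayesian mixture may drop by a constant within the last $O(\sqrt n)$ examples, and the risk of a general algorithm may depend on $n$ in any way at all. It is thus not evident that $\Delta$ can be made to tend to zero.

Our main result, Theorem 6, is that for noisy binary labels and the squared loss the optimal value is

$$\Delta\asymp\min\left\{1,\frac{\log M}{\sqrt n}\right\}.$$

The upper bound assumes nothing about the algorithms, the input distribution or the regularity of the regression function. It comes from an explicit procedure, extends to countable families with a relative entropy penalty, and covers unbounded losses such as the logarithmic loss. The lower bound uses only Bayesian mixtures with entropic constraints. It also shows that label noise is necessary.

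Section 2 defines the problem and reviews earlier work. The procedure is described in Section 3 and analyzed in Section 4. Section 5 estimates the Bayes risk of entropic mixtures, and Section 6 combines these results into optimal rates. Section 7 treats Gaussian noise with a fixed design, and Section 8 lists what remains open. Two proofs are deferred to the appendices.

Logarithms are natural, $D(q\|\nu)=\sum_jq_j\log(q_j/\nu_j)$, and $u_+$ and $u_-$ denote the positive and negative parts of $u$. All algorithms are assumed measurable.

## 2. A Decision Theoretic Framework

Let $S$ consist of $n$ independent examples from a distribution $P$ on $\mathcal X\times\mathcal Y$, and let $(X,Y)$ be one more. An algorithm returns an action $A(x,S)$, and its risk is

$$R(A)=\mathbf E\,\ell(Y,A(X,S)).$$

The motivating case is $A_j(x,S)=f_{\hat q}(x)$, where $\hat q$ minimizes an empirical loss plus $g_j(q)$. We require only that averaging actions is beneficial.

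**Assumption 1** *The loss takes values in $[0,\infty)$. There is $\beta>0$ such that, for all $y$, all actions $a_j$ and all probability vectors $w$,*

$$\ell\Big(y,\sum_jw_ja_j\Big)\le-\frac1\beta\log\sum_jw_je^{-\beta\ell(y,a_j)}.$$

This holds with $\beta=1$ for the logarithmic loss of positive densities, and with $\beta=1/8$ for the squared loss on $[-1,1]$.

Optimal rates will be stated for $\mathcal Y=\{-1,1\}$, actions in $[-1,1]$ and the squared loss. Write $f^*(x)=\mathbf E[Y\mid X=x]$, and let $\mathcal P_b$ be the set of all distributions with $|f^*|\le b$. The set $\mathcal P_1$ contains every distribution, while $b<1$ means that the labels are noisy.

**Definition 1** *The price of choosing among $M$ algorithms is*

$$\Delta(n,M,b)=\sup_{\mathcal X,\,A_1,\dots,A_M}\ \inf_{\hat A}\ \sup_{P\in\mathcal P_b}\Big\{R(\hat A)-\min_jR(A_j)\Big\}.$$

When the $A_j$ ignore the sample, this is model selection aggregation, whose optimal rate is $\log M/n$ (Nemirovski, 2000; Tsybakov, 2003; Audibert, 2009). Høgsgaard et al. (2026) recently showed that plain exponential weights attain that rate in expectation.

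For algorithms that do use the sample, oracle inequalities for cross-validation either compare with a smaller training size or add stability conditions (Kearns and Ron, 1999; van der Vaart et al., 2006; Lecué and Mitchell, 2012). Data-dependent priors in PAC-Bayesian bounds are likewise obtained by splitting the sample or through stability (Dziugaite and Roy, 2018). Luo and Barber (2024) showed that black-box tests generally cannot compare two algorithms at sample size $n$ without many times $n$ observations. We shall see that with noisy labels one can still *match* the better of the two.

The closest results concern the Gaussian sequence model, where (1) holds at the rate $\log M/n$ for projections and for affine estimators of bounded norm (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). For Lipschitz estimators, Bellec and Zhang (2021) analyzed selection by Stein's unbiased risk estimate and obtained a remainder growing as a power of $M$. Baraud et al. (2014) allow arbitrary estimators, but their bound depends on how well these are approximated by linear spaces of small dimension. We know of no earlier bound of the form (1) with $\Delta\to0$ for arbitrary algorithms.

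## 3. Mixtures of Algorithms with Corrupted Samples

Fix a countable family $(A_j)$, a prior $\nu$ on it with positive entries, and a number $\alpha\in(0,1/2]$. We also fix a conditional distribution $Q(\cdot\mid x)$ from which artificial labels will be drawn.

**Assumption 2** *$Q(\cdot\mid x)$ has a density $r(x,\cdot)$ with respect to $P(\cdot\mid x)$, and $\kappa^2=\mathbf E(r(X,Y)-1)^2$ is finite.*

For binary labels and $Q(y\mid x)=(1+y\tilde f(x))/2$, a direct calculation gives

$$\kappa^2=\mathbf E\,\frac{(\tilde f(X)-f^*(X))^2}{1-f^*(X)^2}. \tag{2}$$

In particular, a fair coin gives $\kappa\le\kappa_b=b/\sqrt{1-b^2}$ on $\mathcal P_b$. Throughout, we write $\tau=\kappa/\sqrt{n+1}$.

Let $t=((x_i,y_i))_{i=1}^{n+1}$ be a list of examples. To *corrupt* $t$ is to choose a position $I$ uniformly and replace $y_I$ by a draw from $Q(\cdot\mid x_I)$. Once the position is forgotten, the change is hard to detect. This is the shuffling principle of sample amplification (Axelrod et al., 2020, 2024).

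**Lemma 2** *If $T\sim P^{n+1}$, then its corruption has density $1+\zeta$ with respect to $P^{n+1}$, where $\mathbf E\zeta(T)=0$ and $\mathbf E\zeta(T)^2=\tau^2$.*

**Proof** Given $I=i$, the density is $r(x_i,y_i)$. Hence $\zeta(t)=(n+1)^{-1}\sum_i(r(x_i,y_i)-1)$, which is an average of independent centered variables of variance $\kappa^2$. □

The lemma suggests hiding $k$ labels behind artificial ones and validating on them. For a bounded loss, the two resulting errors are of order $k\tau$ and $\log M/k$, so this approach gives only $\sqrt{\tau\log M}$. We will instead corrupt many labels in a way that incurs the error $\tau$ only once.

Let $t^{-i}$ denote $t$ without its $i$th entry, and set

$$\ell_j(t,i)=\ell\big(y_i,A_j(x_i,t^{-i})\big).$$

For a probability vector $w$, define

$$u_j(w,t,i)=(1-\alpha)\frac{w_je^{-\beta\ell_j(t,i)}}{\sum_kw_ke^{-\beta\ell_k(t,i)}}+\alpha\nu_j. \tag{3}$$

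This is a Bayesian update followed by the fixed share step of Herbster and Warmuth (1998). Given $S$ and $x$, the algorithm $\hat A$ proceeds as follows.

1. Draw a label for $x$ from $Q(\cdot\mid x)$, and insert the pair into $S$ at a uniformly random position. Call the resulting list $T_0$.
2. Draw $K$ with $\mathbf P(K=k)=\alpha(1-\alpha)^k$, $k\ge0$. For $k=1,\dots,K$, corrupt $T_{k-1}$ to obtain $T_k$, and record the position $I_k$.
3. Start from $w=\nu$. For $k=K,K-1,\dots,1$, replace $w$ by $u(w,T_{k-1},I_k)$.
4. Return $\sum_jw_jA_j(x,S)$.

Each $A_j$ is called $1/\alpha$ times per prediction on average, always on exactly $n$ examples. The predictions mixed in the last step use the original sample. For convex losses, averaging over the internal randomness gives a deterministic algorithm with no larger risk.

Let $W(t)$ denote the random weights produced by steps 2 and 3 when $T_0=t$. Since $K$ is memoryless, we have the identity in distribution

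$$W(t)=\begin{cases}\nu&\text{with probability }\alpha,\\ u(W(t'),t,I)&\text{with probability }1-\alpha,\end{cases} \tag{4}$$

where $t'$ is a corruption of $t$ and $I$ is its position.

## 4. An Oracle Inequality for Arbitrary Algorithms

**Theorem 3** *Under Assumptions 1 and 2, every probability vector $q$ satisfies*

$$R(\hat A)\le\sum_jq_jR(A_j)+\frac1\beta\left[\Big(\alpha+\frac\tau2\Big)D(q\|\nu)+\frac{3\alpha}2+\min\Big\{\frac{\tau^2}{4\alpha},\ \frac\tau2\log\frac1\alpha\Big\}\right].$$

*In particular, if $\alpha\ge\tau$, the remainder is at most $2\alpha(D(q\|\nu)+1)/\beta$.*

**Proof** We may assume that $D=D(q\|\nu)$ and $\sum_jq_jR(A_j)$ are finite. All the weights produced by the algorithm satisfy $w\ge\alpha\nu$. For such $w$ define

$$\phi(w)=\sum_jq_j\log\frac{\nu_j}{w_j}=D(q\|w)-D.$$

Then $\phi(\nu)=0$ and $-D\le\phi(w)\le\log(1/\alpha)$.

Let $I$ be the position chosen in step 1, and let $T$ be the list obtained by inserting the true test example $(X,Y)$ there. Then $T\sim P^{n+1}$, the position $I$ is independent of $T$, and $T_0$ is a corruption of $T$. Put

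$$W=W(T_0),\qquad U=u(W,T,I),\qquad \ell_j=\ell_j(T,I),\qquad \bar\ell=-\frac1\beta\log\sum_jW_je^{-\beta\ell_j}.$$

We have $\mathbf E\ell_j=R(A_j)$, and Assumption 1 gives $R(\hat A)\le\mathbf E\bar\ell$.

By (3), $(1-\alpha)W_je^{\beta(\bar\ell-\ell_j)}=U_j-\alpha\nu_j$. Taking logarithms,

$$\beta(\bar\ell-\ell_j)=\log\frac{U_j}{W_j}+\log\Big(1-\frac{\alpha\nu_j}{U_j}\Big)+\log\frac1{1-\alpha}\le\log\frac{U_j}{W_j}-\frac{\alpha\nu_j}{U_j}+\frac{3\alpha}2.$$

We average over $j$ with weights $q_j$. Jensen's inequality gives $\sum_jq_j\nu_j/U_j\ge e^{\phi(U)}$, so

$$\beta\Big(\bar\ell-\sum_jq_j\ell_j\Big)\le\phi(W)-\phi(U)-\alpha e^{\phi(U)}+\frac{3\alpha}2. \tag{5}$$

The first two terms on the right nearly cancel in expectation. Indeed, (4) and $\phi(\nu)=0$ imply that $\mathbf E\phi(W(t))=(1-\alpha)\mathbf E[\phi(U)\mid T=t]$. By Lemma 2, the list $T_0$ has density $1+\zeta$, and therefore

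$$\mathbf E\phi(W)=(1-\alpha)\,\mathbf E\big[(1+\zeta(T))\phi(U)\big].$$

Abbreviate $\phi=\phi(U)$ and $\zeta=\zeta(T)$, and set $G=(1-\alpha)\zeta-\alpha$. We have $G_+\le\zeta_+$, $G_-\le\zeta_-+\alpha$ and $\mathbf E\zeta_+=\mathbf E\zeta_-\le\tau/2$. Hence

$$\mathbf E\phi(W)-\mathbf E\phi(U)=\mathbf E[G\phi]\le\mathbf E[\zeta_+\phi_+]+\Big(\alpha+\frac\tau2\Big)D. \tag{6}$$

Since $\phi\le\log(1/\alpha)$, the term $\mathbf E[\zeta_+\phi_+]$ is at most $(\tau/2)\log(1/\alpha)$. Since $\phi_+^2\le e^\phi$, it also satisfies

$$\mathbf E[\zeta_+\phi_+]\le\tau\sqrt{\mathbf Ee^\phi}\le\frac{\tau^2}{4\alpha}+\alpha\,\mathbf Ee^\phi.$$

Taking expectations in (5) and inserting (6), with either of these two estimates, proves the theorem. □

The negative term $-\alpha e^{\phi(U)}$ in (5) is usually discarded in the analysis of fixed share. Keeping it here removes a term of order $\log n/\sqrt n$.

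The value of $\kappa$ need not be known. Taking $\nu_j=1/(j(j+1))$ and $\alpha=1/(2\sqrt n)$ gives the following consequence.

**Corollary 4** *Let Assumption 1 hold and fix $Q$. For any sequence of algorithms $A_1,A_2,\dots$ there is a single algorithm $\hat A$ such that, for every $P$ satisfying Assumption 2, every $j$ and every $n\ge1$,*

$$R(\hat A)\le R(A_j)+\frac{(1+\kappa)\log(j+1)+1+\kappa^2}{\beta\sqrt n}.$$

The sequence may, for example, list all polynomial time learning algorithms. The classical dominance property of Bayesian mixtures concerns loss summed over sample sizes. Corollary 4 holds at each sample size separately.

## 5. The Bayes Risk under Entropic Constraints

We now construct the algorithms used in the lower bounds. Fix $b\in(0,1)$. Let $X$ have independent uniform coordinates in $\{-1,1\}$, let $h_a(x)=bx_a$, and let $P_a\in\mathcal P_b$ have regression function $h_a$.

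Under a prior $\pi$, the posterior satisfies $q_a\propto\pi_a\Lambda_a$, where

$$\Lambda_a=\prod_{i=1}^n(1+bY_iX_{i,a})=(1-b^2)^{n/2}\exp\Big(\operatorname{artanh}(b)\sum_iY_iX_{i,a}\Big).$$

Equivalently, $q$ minimizes

$$\sum_i\big(1-Y_if_q(X_i)\big)+\frac b{\operatorname{artanh}b}\,D(q\|\pi).$$

Thus the posterior mean $f_q$ is a mixture algorithm with the hinge loss and an entropic constraint.

Take $\pi$ uniform on $\{1,\dots,N\}$, and let $\rho(N)$ be the expectation of $q_1$ under $P_1$. Bayes' rule and symmetry give $\mathbf E\sum_aq_a^2=\rho(N)$. Since the $h_a$ are orthogonal, the excess risk of the posterior mean under each of $P_1,\dots,P_N$ is

$$b^2\,\mathbf E\Big[\sum_aq_a^2-2q_1+1\Big]=b^2(1-\rho(N)). \tag{7}$$

No algorithm has a smaller average excess risk over these distributions.

Under $P_1$, the variable $\log\Lambda_1$ has mean $\mu\ge0$ and standard deviation

$$v=\sqrt{n(1-b^2)}\,\operatorname{artanh}b\le b\sqrt n.$$

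The next lemma says that $\rho$ falls while $\log N$ crosses a window of width of order $v+1$. It is a form of the finite blocklength threshold for random codes (see Polyanskiy et al., 2010).

**Lemma 5** *Let $t>0$. If $N=1$ or $\log N\le\mu-t(v+1)$, then $\rho(N)\ge1-2/t^2$. If $\log N\ge\mu+5(v+1)$, then $\rho(N)\le1/8$.*

**Proof** Clearly $\rho(1)=1$. Under $P_1$ the $\Lambda_a$ are independent, and $\mathbf E\Lambda_a=1$ for $a\ge2$. Jensen's inequality therefore gives $\rho(N)\ge\mathbf E[\Lambda_1/(\Lambda_1+N)]$. If $\log N\le\mu-t(v+1)$, Chebyshev's inequality gives $\Lambda_1\ge e^tN$ with probability at least $1-t^{-2}$. Thus $\rho(N)\ge1-t^{-2}-e^{-t}\ge1-2t^{-2}$.

For the second claim, let $c=e^{\mu+5v}\ge1$. Then $\mathbf P(\Lambda_1>c)\le0.04$ and $N-1\ge100c$. For $a\ge2$, a change of measure shows that $\Lambda_a\mathbf 1\{\Lambda_a\le c\}$ has mean $\mathbf P(\Lambda_1\le c)\ge0.96$. Its variance is at most $c$. Consequently,

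$$\mathbf P\Big(\sum_{a=2}^N\Lambda_a<\frac{N-1}2\Big)\le\frac c{(0.46)^2(N-1)}\le0.05.$$

Outside the two exceptional events, $q_1\le2c/(N-1)\le0.02$. Hence $\rho(N)\le0.11$. □

Now divide $\{1,\dots,MN\}$ into $M$ groups of size $N$, and let $A_j$ be the posterior mean for the uniform prior on group $j$. By (7), the best $A_j$ has excess risk at most $b^2(1-\rho(N))$ under each $P_a$, $a\le MN$. Applying (7) with $MN$ in place of $N$, every algorithm has excess risk at least $b^2(1-\rho(MN))$ under one of these distributions. Therefore

$$\Delta(n,M,b)\ge b^2\big(\rho(N)-\rho(MN)\big). \tag{8}$$

## 6. Optimal Rates

### 6.1 The Price of Learning the Constraint Function

**Theorem 6** *For all $n\ge1$, $M\ge2$ and $b\in(0,1)$,*

$$\frac1{32}\min\Big\{b^2,\ \frac b{\operatorname{artanh}b}\cdot\frac{\kappa_b\log M}{\sqrt n}\Big\}\ \le\ \Delta(n,M,b)\ \le\ \min\Big\{b^2,\ \frac{40\,\kappa_b\log M}{\sqrt n}\Big\}.$$

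*Moreover, $\Delta(n,2,1)\ge1/32$ for every $n$. The lower bounds hold already for mixture algorithms with entropic constraints.*

**Proof** The zero predictor has excess risk at most $b^2$. This proves the upper bound when $\kappa_b/\sqrt n>1/2$. Otherwise apply Theorem 3 with a fair coin, a uniform prior and $\alpha=\kappa_b/\sqrt n$. The remainder is at most $16\alpha(\log M+1)\le40\alpha\log M$.

For the lower bound, consider $N=1,M,M^2,\dots$. By Lemma 5 with $t=4$, the values $\rho(N)$ pass from at least $7/8$ to at most $1/8$ in a number of steps not exceeding

$$2+\frac{9(v+1)}{\log M}\le24\max\Big\{1,\frac v{\log M}\Big\}.$$

One of these steps satisfies $\rho(N)-\rho(MN)\ge\frac1{32}\min\{1,\log M/v\}$. Substitution in (8) gives the stated bound. Finally, $\mathcal P_b\subset\mathcal P_1$, and $v\to0$ as $b\to1$. □

For $b$ bounded away from one, the price is thus of order $\min\{b^2,b\log M/\sqrt n\}$, uniformly in all three parameters.

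It is useful to compare this with a union bound over $M$ constraint functions in the inequalities of Meir and Zhang (2003), which costs only $\sqrt{\log M/n}$. The union bound competes with the best *upper bound* on the risk. Theorem 6 shows that competing with the best *risk* is harder by a factor $\sqrt{\log M}$.

### 6.2 Fast Rates

By (2), the remainder in Theorem 3 is small when the artificial labels are realistic. We can learn $Q$ from part of the sample without withholding that part from the algorithms.

Write $\mathcal E(A)=\mathbf E(A(X,S)-f^*(X))^2$ for the excess risk, and $\mathcal E_j(m)$ for the excess risk of $A_j$ at sample size $m$.

**Theorem 7** *Let $n\ge4$, $m=\lfloor n/4\rfloor$ and $L_j=\log(1/\nu_j)$. There is an algorithm $\hat A$ such that, for every $b<1$, every $P\in\mathcal P_b$ and every $j$,*

$$\mathcal E(\hat A)\le\mathcal E_j(n)+6(L_j+\log n)\sqrt{\frac{\mathcal E_j(m)+32L_j/n}{(1-b^2)\,n}}+\frac{8L_j+12}n.$$

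**Proof** Train every $A_j$ on the first $m$ examples, and combine the resulting functions by the progressive mixture rule on the next $m$. For fixed functions and a loss satisfying Assumption 1, the expected risk of this rule exceeds that of the $j$th function by at most $L_j/(\beta(m+1))$ (see Audibert, 2009). Its output $\tilde f$ therefore satisfies

$$\mathbf E(\tilde f(X)-f^*(X))^2\le\mathcal E_j(m)+32L_j/n.$$

Condition on these $2m$ examples. With them held fixed, each $A_j$ at sample size $n$ is an algorithm acting on the other $n-2m$ examples. Apply Theorem 3 to these algorithms, with $\alpha=1/n$ and $Q(y\mid x)=(1+y\tilde f(x))/2$. The conditional remainder is at most

$$4\tau(L_j+\log n)+\frac{8L_j+12}n.$$

By (2), $\mathbf E\tau^2\le2(\mathcal E_j(m)+32L_j/n)/((1-b^2)n)$. Taking expectations and using Jensen's inequality completes the proof. □

For example, suppose that $\mathcal E_j(n)\asymp n^{-\gamma}$ with $0\le\gamma<1$, and that $L_j=O(\log n)$. Then $\mathcal E(\hat A)\le(1+o(1))\mathcal E_j(n)$, with no continuity assumption on the learning curve.

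One might hope to obtain the remainder $\log M/n$ for all algorithms by giving up the leading constant one. This is impossible.

**Proposition 8** *Let $C\ge1$ and $20\sqrt C\le\log M\le\sqrt n$. There are $M$ entropic mixture algorithms such that every $\hat A$ satisfies, for some $P\in\mathcal P_{1/2}$,*

$$\mathcal E(\hat A)\ge C\min_j\mathcal E_j(n)+\frac{(\log M)^2}{600\,Cn}.$$

**Proof** In Section 5 take $b=\log M/(20\sqrt{Cn})$, $t=4\sqrt C$ and $N=\max\{1,\lfloor e^{\mu-t(v+1)}\rfloor\}$. Since $v\le b\sqrt n$, we have $\log M\ge(t+6)(v+1)$, and hence $\log(MN)\ge\mu+5(v+1)$. Lemma 5 gives $C(1-\rho(N))\le1/8$ and $1-\rho(MN)\ge7/8$. The argument leading to (8) now yields a gap of at least $3b^2/4$. □

### 6.3 Binary Classification

The zero-one loss does not satisfy Assumption 1, but the same weights can be used.

**Corollary 9** *Let the loss take values in $[0,1]$, and let Assumption 2 hold with $\tau\le\alpha\le1/2$. For any $M$ algorithms, there is a randomized algorithm with*

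$$R(\hat A)\le\min_jR(A_j)+\sqrt{\alpha(\log M+1)}.$$

**Proof** Use a uniform prior, and in step 4 return $A_j(x,S)$ with probability $w_j$. Hoeffding's lemma gives $\sum_jW_j\ell_j\le\bar\ell+\beta/8$ for every $\beta>0$. The bound on $\mathbf E\bar\ell$ in the proof of Theorem 3 did not use the inequality in Assumption 1. The regret is therefore at most $\beta/8+2\alpha(\log M+1)/\beta$. Take $\beta=4\sqrt{\alpha(\log M+1)}$. □

## 7. Gaussian Noise with a Fixed Design

In this section we observe $Y=\theta+Z$, where $\theta\in\mathbb R^n$ is arbitrary and $Z\sim N(0,I_n)$. An estimator is a map $f:\mathbb R^n\to\mathbb R^n$, with risk $R(f,\theta)=\mathbf E\|f(Y)-\theta\|^2$. Risks should be divided by $n$ for comparison with the earlier sections.

Let $\Delta_G(n,M)$ be the analogue of Definition 1, with the inner supremum taken over all $\theta$ at which $\min_jR(f_j,\theta)$ is finite.

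### 7.1 Optimal Bayesian Procedures

Here we can identify the constant. The upper bound rests on an estimate of how much an optimal Bayesian procedure gains from being told the best index.

**Theorem 10** *For all $n\ge1$ and $M\ge2$,*

$$\Delta_G(n,M)\le\sqrt{n/\pi}\,\log M+2\sqrt n.$$

*If $n\to\infty$ and $\log M=o(\sqrt n)$, then $\Delta_G(n,M)\ge(1-o(1))\sqrt{n/\pi}\,\log M$. The two bounds are thus asymptotically equal when also $M\to\infty$.*

**Proof** The lower bound is proved in Appendix A. For the upper bound, let $(J,\theta)$ be random, finitely supported and independent of $Z$, with $J\in\{1,\dots,M\}$. For the indices of positive probability, define

$$w_j(y)=\mathbf P(J=j\mid Y=y),\qquad m_j(y)=\mathbf E[\theta\mid Y=y,J=j].$$

Let $m(y)=\mathbf E[\theta\mid Y=y]$. Revealing $J$ lowers the Bayes risk by $F=\mathbf E\|m_J(Y)-m(Y)\|^2$.

Differentiating Bayes' formula gives $\nabla\log w_j=m_j-m$, which is bounded. Since $\mathbf E[Z\mid Y,J]=Y-m_J$ and $\mathbf E[m_J-m\mid Y]=0$, we obtain

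$$F=-\mathbf E\langle Z,\nabla\log w_J(Y)\rangle=\mathbf E\Big[(\|Z\|^2-n)\log\frac1{w_J(Y)}\Big].$$

The second equality is Gaussian integration by parts, given $(J,\theta)$.

Let $\xi=(\log(1/w_J(Y))-\log M)_+$. Conditioning on $Y$ shows that $\mathbf P(\xi>x)\le e^{-x}$, so $\mathbf E\xi^2\le2$. Furthermore, $\mathbf E(\|Z\|^2-n)^2=2n$, and Stirling's lower bound gives

$$\mathbf E(\|Z\|^2-n)_+=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt{n/\pi}.$$

As $0\le\log(1/w_J)\le\log M+\xi$, it follows that $F\le\delta$, where $\delta=\sqrt{n/\pi}\log M+2\sqrt n$.

Now fix $f_1,\dots,f_M$, and put $c(\theta)=\min_jR(f_j,\theta)+\delta$. Let $\Theta$ be a finite set on which $c$ is finite. Given a prior on $\Theta$, take $J$ to be a minimizing index at $\theta$. The bound on $F$ shows that the Bayes risk is at most $\mathbf Ec(\theta)$.

The vectors in $\mathbb R^\Theta$ that dominate the risk of some estimator form a convex, upward closed set. If this set missed $c+\varepsilon$ for some $\varepsilon>0$, a separating hyperplane would give a prior contradicting the preceding bound. Thus some estimator has risk at most $c+\varepsilon$ on $\Theta$.

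Finally, fix $\theta_0$ with $c(\theta_0)<\infty$. In $L_2(N(\theta_0,I_n);\mathbb R^n)$ consider the sets

$$\{f:R(f,\theta)\le c(\theta)+\varepsilon\},\qquad c(\theta)<\infty,\quad\varepsilon>0.$$

They are convex, and they are closed by Fatou's lemma and the equivalence of the Gaussian measures. They have the finite intersection property, and those with $\theta=\theta_0$ are bounded. Weak compactness gives a common point, which is the required estimator. □

### 7.2 Convex Constraints

With a fixed design, least squares over mixtures with a closed convex constraint function $g$ has fitted vector

$$f(y)=\arg\min_u\Big\{\tfrac12\|y-u\|^2+G(u)\Big\},\qquad G(u)=\min\{g(q):f_q=u\}.$$

Here the dictionary is taken to be finite. The map $f$ is the proximal map of a convex function, and is therefore $1$-Lipschitz. This property alone lowers the price.

**Theorem 11** *Let $f_1,\dots,f_M$ be $1$-Lipschitz, let $\nu$ be a prior, and let $\varepsilon>0$. There is an estimator $\hat f$ such that, for all $\theta$ and $q$,*

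$$R(\hat f,\theta)\le(1+\varepsilon)\sum_jq_jR(f_j,\theta)+4\Big(1+\frac1\varepsilon\Big)D(q\|\nu).$$

**Proof** Let $c=(1+\varepsilon)^{-1/2}$ and $s=\sqrt{1-c^2}$. Following the cloning device of Nemirovski (2000), draw an independent $Z'\sim N(0,I_n)$ and form

$$U=cY+sZ'=c\theta+Z_1,\qquad V=Y-(c/s)Z'=\theta+Z_2/s.$$

The vectors $Z_1$ and $Z_2$ are independent standard Gaussians.

Let $t_j$ be the unique solution of $t=f_j(U+(1-c)t)$. It exists because the right side is a contraction in $t$. Since $U+(1-c)t_j=\theta+Z_1+(1-c)(t_j-\theta)$, we have

$$\|t_j-\theta\|\le\|f_j(\theta+Z_1)-\theta\|+(1-c)\|t_j-\theta\|.$$

Hence $\mathbf E\|t_j-\theta\|^2\le c^{-2}R(f_j,\theta)$.

Let $\hat t$ be the average of the $t_j$ with weights proportional to $\nu_j\exp(-s^2\|V-t_j\|^2/4)$. For fixed vectors $t_j$ and $V\sim N(\theta,s^{-2}I_n)$, this estimator satisfies

$$\mathbf E\|\hat t-\theta\|^2\le\sum_jq_j\|t_j-\theta\|^2+4s^{-2}D(q\|\nu)$$

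(Dalalyan and Tsybakov, 2008). The $t_j$ depend only on $U$, so the inequality applies conditionally on $U$. Take $\hat f(Y)=\mathbf E[\hat t\mid Y]$. □

Adding the identity map to the family and optimizing $\varepsilon$ gives an additive regret of order $\sqrt{n\log M}+\log M$. For affine estimators of bounded norm, the regret is $O(\log M)$ (Bellec, 2018). The next result, proved in Appendix B, shows that this does not extend to convex penalties. The factor $1+\varepsilon$ is therefore needed for a remainder that is free of the dimension.

**Proposition 12** *For every $n\ge16$ there are two proximal maps $f_1,f_2$ of convex functions such that every estimator satisfies*

$$\sup_\theta\Big\{R(\hat f,\theta)-\min_jR(f_j,\theta)\Big\}\ge\frac{\log n}{800}.$$

## 8. Conclusion

When labels are noisy, a constraint function, or indeed an arbitrary learning algorithm, can be chosen from the same data on which it is trained. The optimal price is of order $\log M/\sqrt n$, and it is attained by a Bayesian mixture whose weights are computed along a sequence of corrupted samples. Without noise, the price does not tend to zero.

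Three questions remain open. First, our bounds compare expected risks. We have not determined the price of competing with the best realized loss, or of doing so with high probability. Second, we do not know whether the rate $n^{-1/4}$ in Corollary 9 is optimal for the zero-one loss. Third, for two convex penalties in the Gaussian model, we have only placed the additive price between the orders $\log n$ and $\sqrt n$.

## Appendix A. Proof of the Lower Bound in Theorem 10

We use random constellations near the capacity of the unconstrained Gaussian channel (Poltyrev, 1994; Ingber et al., 2013).

Let $\theta_1,\theta_2,\dots$ be independent and uniform on the cube $[0,n^2]^n$, whose volume we denote by $\Omega$. Let $B(N)$ be the expected Bayes risk of the uniform prior on $\theta_1,\dots,\theta_N$. Divide $MN$ points into $M$ groups, and let $f_j$ be the posterior mean for group $j$. Arguing as in (8) and averaging over the points gives

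$$\Delta_G(n,M)\ge B(MN)-B(N). \tag{9}$$

Fix $x\in\mathbb R$, and let $n\to\infty$. Put $r_x^2=n+x\sqrt{2n}$. Let $\varphi$ be the density of $Z$, and let $\lambda_x$ be its value on the sphere of radius $r_x$. With $\Phi$ denoting the standard normal distribution function, the central limit theorem gives

$$\mathbf E\big[\|Z\|^2;\ \|Z\|>r_x\big]=n(1-\Phi(x)+o(1)).$$

Suppose first that $N\le\Omega\lambda_x/n$. A ball of radius $r_x$ has volume at most $1/\lambda_x$. Given the true point and $Z$, the probability that another point lies within $r_x$ of $Y$ is therefore at most $1/n$. Consider the estimator that returns the point within $r_x$ of $Y$ if there is exactly one, and returns $Y$ otherwise. It shows that

$$B(N)\le\mathbf E\big[\|Z\|^2;\ \|Z\|>r_x\big]+\frac1n\mathbf E(\|Z\|+r_x)^2=n(1-\Phi(x)+o(1)). \tag{10}$$

Suppose next that $N\ge n\Omega\lambda_x$. Let $C_0$ be the set of $y$ whose ball of radius $2\sqrt n$ lies in the cube. Then $\mathbf P(Y\notin C_0)=O(n^{-1/2})$. Let $\mathcal G$ be the event that $Y\in C_0$ and $r_x<\|Z\|\le2\sqrt n$.

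On $\mathcal G$, let $\bar Z$ be the conditional mean of $Z$ given $Y$, the $N$ points and $\mathcal G$. Revealing whether $\mathcal G$ occurs can only lower the Bayes risk, so

$$B(N)\ge\mathbf E\big[\|Z\|^2-\|\bar Z\|^2;\ \mathcal G\big].$$

Set $\psi(z)=z\varphi(z)\mathbf 1\{r_x<\|z\|\le2\sqrt n\}$. For $y\in C_0$, the vectors $\psi(y-\theta_k)$ are independent, and they are centered because $\psi$ is odd. Their second moments are at most $4n\lambda_x/\Omega$. Hence

$$\mathbf E\big[\|\bar Z\|;\ \mathcal G\big]=\int_{C_0}\mathbf E\Big\|\frac1N\sum_{k\le N}\psi(y-\theta_k)\Big\|\,dy\le\sqrt{\frac{4n\lambda_x\Omega}N}\le2.$$

As $\|\bar Z\|\le2\sqrt n$, we conclude that

$$B(N)\ge\mathbf E\big[\|Z\|^2;\ \mathcal G\big]-4\sqrt n=n(1-\Phi(x)-o(1)). \tag{11}$$

Now take $x>0$, and use (10) at $x$ and (11) at $-x$. For large $n$ we have $\Omega\lambda_x/n\ge1$. Along $N=1,M,M^2,\dots$, the value $B(N)$ therefore rises by at least $n(2\Phi(x)-1-o(1))$ within

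$$2+\frac{x\sqrt{2n}+2\log n}{\log M}=(1+o(1))\frac{x\sqrt{2n}}{\log M}$$

steps. Applying (9) to the largest step gives

$$\liminf_{n\to\infty}\frac{\Delta_G(n,M)}{\sqrt n\log M}\ge\frac{2\Phi(x)-1}{x\sqrt2}.$$

The right side tends to $1/\sqrt\pi$ as $x\to0$. □

## Appendix B. Proof of Proposition 12

Let $a>0$ satisfy $a^2=\frac14\log n$, and set

$$p=n^{-1/2}e^{-a^2/2},\qquad r(y)=e^{ay-a^2/2},\qquad h(y)=pa\,r(\min\{y,2a\}).$$

The function $h$ is nondecreasing, is bounded by $an^{-1/4}$, and has Lipschitz constant $a^2n^{-1/4}\le1$. It is therefore the proximal map of a convex function. Let $f_1=0$, and let $f_2$ apply $h$ to each coordinate.

Let the coordinates of $\theta$ be independent, equal to $a$ with probability $p$ and to $0$ otherwise. Write $\theta_1,Y_1,Z_1$ for first coordinates, and put $\gamma=\mathbf E[\theta_1h(Y_1)]$. Then

$$\gamma=pa\,\mathbf E[r(Z_1)h(Z_1)]\ge\mathbf Eh(Z_1)^2\ge\tfrac12p^2a^2e^{a^2}=\frac{a^2}{2n}.$$

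Also,

$$\mathbf Eh(Y_1)^2\le\mathbf Eh(Z_1)^2+pan^{-1/4}\,\mathbf Eh(a+Z_1)\le(1+n^{-1/4})\gamma\le\tfrac32\gamma.$$

The average risk of $f_2$ is consequently at most $\mathbf E\|\theta\|^2-a^2/4$.

Suppose that $\hat f$ has regret at most $\Delta$ everywhere. At $\theta=0$ this gives $\mathbf E\|\hat f(Z)\|^2\le\Delta$. The marginal density of $Y$ relative to $N(0,I_n)$ is $\mathcal L(y)=\prod_i(1-p+pr(y_i))$, and

$$\mathbf E\|\nabla\mathcal L(Z)\|^2=np^2a^2e^{a^2}\big(1+p^2(e^{a^2}-1)\big)^{n-1}\le ea^2.$$

Comparing the average risks of $\hat f$ and $f_2$ now yields

$$\frac{a^2}4-\Delta\le2\,\mathbf E\langle\theta,\hat f(Y)\rangle=2\,\mathbf E\langle\nabla\mathcal L(Z),\hat f(Z)\rangle\le2a\sqrt{e\Delta}.$$

This forces $\Delta\ge a^2/200=(\log n)/800$. □
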